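# A limit theorem with near-optimal rates for the noise level when signals have unknown distributions, amplitudes and probabilities of presence

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $m$ independent observations of fixed dimension in which signals with unknown distributions may be present in white Gaussian noise of unknown standard deviation $\sigma_0$. Pastor's limit theorem characterizes $\sigma_0$ when first $m$ and then the minimum signal amplitude tend to infinity. We remove the second limit and make the first quantitative.

Suppose that the amplitudes are at least $\rho\sigma_0$ and the probabilities of presence at most $p$. For every $\rho\ge0$ and every $p\in[1/m,1-1/m]$, we determine the minimax relative error on $\sigma_0$, truncated at one, up to powers of $\log m$. It is given by the value of an obstacle problem in the plane, for which we prove explicit two-sided bounds. A single estimate, which uses neither $\rho$ nor $p$, attains this rate up to such powers throughout the range. When the probabilities of absence are only known to be at least $m^{-\beta}$, $0<\beta<1$, we obtain the sharp amplitude threshold for uniformly consistent estimation.

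**Keywords:** adaptive estimation, Gaussian mixture, minimax risk, noise standard deviation, subharmonic function.

## 1 Introduction

A radar, sonar or interception receiver must know the noise level before it can set a detection threshold. It often has to learn this level from observations that contain signals, without knowing which observations do, how many do, or how the signals are distributed.

Pastor [7, Theorem 2.1] treats this situation for independent observations, assuming that the signals have a uniformly bounded moment and probabilities of presence at most $p<1$. He shows that $\sigma_0$ is the only scale at which a ratio of truncated empirical moments agrees with its Gaussian counterpart in an iterated limit: first the sample size tends to infinity, then the minimum amplitude. The theorem gives no error bound. Section 5 of [7] asks how far these limits can be relaxed, whether an estimate can dispense with a known minimum amplitude, and what can be done when $p>1/2$. Pastor and Socheleau [8] later developed a practical estimate for $p\le1/2$.

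Without any amplitude condition, the scalar problem with fewer signals than signal-free observations is well understood. Comminges, Collier, Ndaoud and Tsybakov [1] and Kotekal and Gao [6] show that, with at most $pm<m/2$ signals, the minimax relative error is of order $p/\log(1+p\sqrt m)$. For fixed $p$ this is only $1/\log m$. Schwarz and Van Bellegem [10] obtain identifiability and consistency from a support restriction on the signal. These results do not say how much accuracy a given minimum amplitude brings.

The present paper answers that question, up to powers of $\log m$, for all amplitudes and all $p\in[1/m,1-1/m]$. For fixed $p$, the error falls to $e^{-\rho\sqrt{\log m}}$ at a fixed amplitude $\rho\sigma_0$. It then passes through a continuum of powers of $m$ when $\rho$ is of order $\sqrt{\log m}$. At $\rho=0$, the rates of [1, 6] remain more precise than ours in their logarithmic factors.

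Our estimate is the largest noise level compatible with the data. This principle is Donoho's neighbourhood procedure [2]. Kim and Sen [5] apply it to the largest Gaussian component of a distribution, prove consistency, and note that they know of no convergence rate for their estimator. A selector of the same kind appears in the preprint [12] on near-polynomial rates for local recovery in Gaussian mixtures. We therefore claim novelty neither for the principle, nor for consistency alone, nor for the occurrence of near-polynomial rates at a fixed separation. What is new is the pair of matching bounds over the whole range of $(\rho,p)$, their attainment by one estimate, and the consistency threshold as $p\to1$.

Two other ideas are borrowed. The duality behind our lower bound follows Donoho and Liu [3] and Polyanskiy and Wu [9], the latter of whom also combine it with complex analysis. Non-negative test functions are used to bound an excess variance in finite mixtures by Wu and Yang [11].

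Section 2 states the theorem. Section 3 evaluates the rate and derives the threshold. Section 4 lists what remains open. The proofs are in the appendix.

## 2 A limit theorem for arbitrary amplitudes

### 2.1 Notations and terminology

The dimension $d$ is fixed and $\|\cdot\|$ is the Euclidean norm. We write $Z$ for a standard Gaussian vector of $\mathbb R^d$, $\phi_v$ for the density of $\sqrt vZ$, and $\phi=\phi_1$.

**The criterion.** Given a probability measure $G$ on $\mathbb R^d$ and $\sigma>0$, let $\Pi_{G,\sigma}$ be the law of $\|Y+\sigma Z\|$, where $Y\sim G$ is independent of $Z$. Probability measures on $[0,\infty)$ are compared through the distance
$$D(\Pi,\Pi')=\sup_{I\text{ interval}}\big|\sqrt{\Pi(I)}-\sqrt{\Pi'(I)}\big|.$$
Given observations $U_1,\dots,U_m$, let $\widehat\Pi_m$ be the empirical law of their norms. Set
$$\Delta_m(\sigma)=\inf_G D(\widehat\Pi_m,\Pi_{G,\sigma}),\qquad \widehat\sigma_m=\sup\Big\{\sigma>0:\Delta_m(\sigma)\le4\sqrt{\tfrac{\log m}{m}}\Big\},\tag{1}$$
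with $\sup\emptyset=0$. The infimum is over all probability measures $G$. The function $\Delta_m$ is non-decreasing, because part of the noise can be absorbed into $G$. It is measurable in the data, since countably many $I$ and $G$ suffice in its definition.

**The exponent.** For $\rho\ge0$, $a\ge0$ and $b\in\mathbb R$, put $E_\rho=\{x\in\mathbb R:|x|\ge\rho\}$ and
$$W_\rho(z)=\tfrac12\min\{a+\operatorname{dist}(z,E_\rho)^2,\ b+|z|^2\},\qquad z\in\mathbb C.$$
Let $\mathcal U(\rho,a,b)$ be the set of subharmonic functions $u$ on $\mathbb C$ such that $u\le0$ on $E_\rho$ and $u\le W_\rho$ on $\mathbb C$. Define
$$\Psi(\rho,a,b)=\sup\{u(0):u\in\mathcal U(\rho,a,b)\}.$$
The set $\mathcal U$ grows with each of its arguments, and $\min(0,b/2)\le\Psi\le b/2$. Our rate is
$$r_m(\rho,p)=\frac p{1-p}\exp\Big\{-\Psi\Big(\rho,\ \log(mp),\ \log\frac{mp^2}{1-p}\Big)\Big\}.\tag{2}$$
It does not depend on $d$, and it satisfies $r_m(\rho,p)\ge(m(1-p))^{-1/2}$.

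### 2.2 The theoretical result

The observations are $U_k=\varepsilon_k\Lambda_k+X_k$, where $\varepsilon_k\in\{0,1\}$, $\Lambda_k\in\mathbb R^d$ and $X_k\sim\mathcal N(0,\sigma_0^2\mathbf I_d)$. We use the following assumptions.

**(Ass. 1)** For each $k$, the three variables $\varepsilon_k,\Lambda_k,X_k$ are independent.

**(Ass. 2)** The observations $U_k$ are independent.

**(Ass. 3)** $\mathbb P(\varepsilon_k=1)\le p$ for each $k$.

**(Ass. 4)** $\|\Lambda_k\|\ge\rho\sigma_0$ almost surely for each $k$.

The last assumption is void when $\rho=0$. The observations need not be identically distributed, and no moment is required. With the loss $L(s,\sigma)=\min\{1,|s/\sigma-1|\}$, the minimax risk is
$$R_m(\rho,p)=\inf_{\widetilde\sigma}\ \sup\ \mathbb E\,L\big(\widetilde\sigma(U_1,\dots,U_m),\sigma_0\big).$$
The supremum is over all $\sigma_0>0$ and all models satisfying (Ass. 1–4). The competing estimates $\widetilde\sigma$ may depend on $\rho$ and $p$.

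**Theorem 2.1** *There exist $K$ and $m_0$, depending only on $d$, such that the following statements hold.*

**(i)** *Assume (Ass. 1–3) for an infinite sequence, with a fixed $p<1$. Almost surely, $\sigma_0$ is the largest $\sigma$ such that $\Delta_m(\sigma)\to0$, and $\widehat\sigma_m\to\sigma_0$.*

**(ii)** *Let $m\ge m_0$, $\rho\ge0$ and $1/m\le p\le1-1/m$. Under (Ass. 1–4), with probability at least $1-2m^{-2}$,*
$$\widehat\sigma_m\ge\sigma_0\qquad\text{and}\qquad L(\widehat\sigma_m,\sigma_0)\le(\log m)^K\,r_m(\rho,p).$$

**(iii)** *For the same $m,\rho,p$ and every $\tau\in[1/\log m,1]$,*
$$R_m(\rho,p)\ge\frac{\tau^4}{288\,d}\min\{1,\ m^{-3\tau}r_m(\rho,p)\}.$$

*In particular, taking $\tau=1/\log m$,*
$$\frac{e^{-3}}{288\,d\,(\log m)^4}\ \le\ \frac{R_m(\rho,p)}{\min\{1,r_m(\rho,p)\}}\ \le\ 2(\log m)^K,\tag{3}$$
*and $\widehat\sigma_m$ achieves the upper bound for all these $(\rho,p)$ simultaneously.*

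Statement (i) is the counterpart of [7, Theorem 2.1] for the criterion (1), with no limit on the amplitudes. Statement (iii) is proved with independent, identically distributed observations and bounded signals, so the moment assumption of [7] does not by itself improve the rate.

The proof of (ii) uses only the average law of the vectors $\varepsilon_k\Lambda_k$. By conditioning, (ii) therefore also covers arbitrarily dependent signals satisfying (Ass. 4), provided that at most $pm$ are present and that the sequence $(\varepsilon_k\Lambda_k)$ is independent of the white noise.

## 3 Application to the estimation of the noise standard deviation

### 3.1 Explicit bounds on the exponent

**Proposition 3.1** *The function $\Psi$ has the following properties.*

**(a)** *It is continuous in $\rho$, and $\frac12$-Lipschitz in $(a,b)$ for the maximum norm. For $\lambda>0$, $\Psi(\lambda\rho,\lambda^2a,\lambda^2b)=\lambda^2\Psi(\rho,a,b)$.*

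**(b)** *$\Psi(\rho,a,b)=b/2$ if $b\le0$, and also if $b\le2a\le\rho^2$.*

**(c)** *If $a,b>0$, then*
$$\int_0^\rho\sqrt{\Big(\min(a,b)-\frac{\pi^2t^2}4\Big)_+}\,dt\ \le\ \Psi(\rho,a,b)\ \le\ \min\Big\{\frac b2,\ \rho\sqrt{a+\rho^2},\ \frac4\pi\rho\sqrt b\Big\}.$$

**(d)** *If $a,b>0$, $0<\rho<\rho'$ and $\Psi(\rho,a,b)<b/2$, then $\Psi(\rho,a,b)<\Psi(\rho',a,b)$.*

The proof is in appendix F.

### 3.2 The case of signals that are often absent

Write $x_m\approx y_m$ when $\log(x_m/y_m)=O(\log\log m)$. Substituting proposition 3.1 (a) and (c) into (2) and (3) gives the following rates.

**Corollary 3.2** *Each of these rates is attained by $\widehat\sigma_m$.*

**(a)** *If $p\in(0,1)$ is fixed and $\rho=O((\log m)^{1/6})$, then $R_m\approx e^{-\rho\sqrt{\log m}}$.*

**(b)** *If $p\in(0,1)$ and $c>0$ are fixed and $\rho=c\sqrt{\log m}$, then $R_m\approx m^{-\Psi(c,1,1)}$. The exponent is $c+O(c^3)$ as $c\to0$, and it equals $1/2$ for $c\ge2/\pi$.*

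**(c)** *If $p=m^{-\beta}$ and $\rho=c\sqrt{\log m}$, with $0<\beta<1/2$ and $c>0$ fixed, then $R_m\approx m^{-\beta-\Psi(c,1-\beta,1-2\beta)}$.*

For fixed $p$, any fixed positive amplitude thus improves on the rate $1/\log m$ by more than every power of $\log m$. The receiver need not know that amplitude to benefit from it.

### 3.3 The case of signals that are almost always present

When signal-free observations are rare, the amplitudes must indeed tend to infinity, as they do in [7]. The next result gives the necessary speed with its sharp constant.

**Corollary 3.3** *For $0<\beta<1$, the equation $\Psi(c,1,1+\beta)=\beta$ has a unique solution $c=c(\beta)$. It lies in $(0,\sqrt2)$ and satisfies $c(\beta)=\beta+O(\beta^3)$ as $\beta\to0$. Let $p=1-m^{-\beta}$ and $\rho=c\sqrt{\log m}$.*

- *If $0\le c<c(\beta)$, then $\liminf_mR_m(\rho,p)>0$: no estimate is uniformly consistent.*
- *If $c>c(\beta)$, then $R_m(\rho,p)\approx m^{\beta-\Psi(c,1,1+\beta)}$. This is a negative power of $m$, and $\widehat\sigma_m$ attains it.*

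PROOF: The map $c\mapsto\Psi(c,1,1+\beta)$ is continuous and non-decreasing. It vanishes at $0$ and equals $(1+\beta)/2>\beta$ at $\sqrt2$. Uniqueness of the solution follows from proposition 3.1 (d), and the expansion from (c). By (a), $r_m\sim m^{\beta-\Psi(c,1,1+\beta)}$. For $c>c(\beta)$, apply (3). For $c<c(\beta)$, apply theorem 2.1 (iii) with the constant $\tau=(\beta-\Psi(c,1,1+\beta))/3$. ■

## 4 Perspectives and extensions

The powers of $\log m$ in (3) do not match, and we have not tried to optimize $K$. We have no closed form for $\Psi$ in general, and corollary 3.3 leaves the critical case $c=c(\beta)$ undecided. Our results concern the estimate (1); they do not establish the same rates for the Essential Supremum Estimate of [7].

On the practical side, for a given $\sigma$, the constraint on $G$ in (1) is a family of linear inequalities. This suggests computing $\widehat\sigma_m$ by discretization, linear programming and bisection. Its behaviour at moderate sample sizes remains to be studied.

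## Appendix

Appendix A gives two properties of the class $\mathcal U$. Appendix B proves (i). Appendices C and D prove (ii) by turning a nearly extremal subharmonic function into a test function. Appendix E proves (iii) by duality, and appendix F proves proposition 3.1.

In appendices B–E, $m$ is large in terms of $d$ only, and $C$ denotes constants depending only on $d$. We put
$$\ell=\log m,\qquad q=1-p,\qquad a=\log(mp),\qquad b=\log(mp^2/q),\qquad\Psi=\Psi(\rho,a,b).$$
For $1/m\le p\le1-1/m$, we have $0\le a\le\ell$, $-\ell\le b\le2a$ and $|\Psi|\le\ell$. The notation $x\lesssim y$ means $x\le\ell^Cy$. By scale equivariance, we take $\sigma_0=1$ in appendices B–D.

### A Preliminary results

We use the classical estimate for the slit disc. If $u$ is subharmonic in the unit disc, $u\le M$ there with $M\ge0$, and $u\le0$ on a radius, then
$$u(z)\le\tfrac4\pi M\sqrt{|z|}.\tag{4}$$
Indeed, a square root maps the slit disc onto the upper half-disc, where the arc has harmonic measure $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi\arctan|\zeta|$ at $\zeta$.

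**Lemma A.1** *Let $\ell>0$ be any number with $0\le a\le\ell$ and $|b|\le2\ell$. Let $0<\tau\le1$ and $h=\tau^2\sqrt\ell/3$. For $u\in\mathcal U(\rho+h,a,b)$, put $u^*(z)=\max_{|w|\le2h}u(z+w)$. Then*
$$\widetilde u:=\frac{u^*-2\tau\ell}{1+\tau^2}\in\mathcal U(\rho,a,b),\qquad u^*(0)\le\Psi(\rho,a,b)+3\tau\ell.$$

PROOF: The function $u^*$ is an upper semicontinuous supremum of subharmonic functions, hence subharmonic.

If $x\in E_\rho$ and $|w|\le2h$, then $x+w$ is within $3h=\tau^2\sqrt\ell$ of some $x_0\in E_{\rho+h}$. On the disc of radius $\sqrt\ell$ about $x_0$ we have $u\le\ell$, and $u\le0$ on a radius of this disc. By (4), $u^*(x)\le2\tau\ell$.

Next, $(t+3h)^2\le(1+\tau^2)(t^2+\tau^2\ell)$ by the Cauchy–Schwarz inequality. Applying this to both terms of $W_{\rho+h}$ gives $u^*\le(1+\tau^2)W_\rho+2\tau^2\ell$. Hence $\widetilde u\in\mathcal U(\rho,a,b)$. The last claim follows from $\widetilde u(0)\le\Psi(\rho,a,b)\le\ell$. ■

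The next lemma explains why the rate does not depend on $d$. Put
$$V(t)=\min\{a+(\rho-t)_+^2,\ b+t^2\},\qquad t\ge0,$$
so that $W_\rho(z)=\frac12\big(V(|\Re z|)+(\Im z)^2\big)$. For $w\in\mathbb C^d$, write $w\cdot w=\sum_jw_j^2$.

**Lemma A.2** *Let $u\in\mathcal U(\rho,a,b)$ and $w=\xi+iy$ with $\xi,y\in\mathbb R^d$. If $z^2=w\cdot w$, then $u(z)\le\frac12\big(V(\|\xi\|)+\|y\|^2\big)$.*

PROOF: We have $\Re(z^2)=\|\xi\|^2-\|y\|^2$ and $|z|^2\le\|\xi\|^2+\|y\|^2$. Adding these gives $|\Re z|\le\|\xi\|$. The subharmonic function $u(\zeta)+\frac12\Re(\zeta^2)$ is at most $\frac12\big(V(|\Re\zeta|)+(\Re\zeta)^2\big)$, so it is bounded above on the strip $|\Re\zeta|\le\|\xi\|$. By the Phragmén–Lindelöf principle, it is at most $\frac12\big(V(\|\xi\|)+\|\xi\|^2\big)$ throughout that strip. Take $\zeta=z$. ■

### B The case of large sample sizes

Let $G_m$ be the average of the laws of $\varepsilon_k\Lambda_k$, $k\le m$. Then $G_m(\{0\})\ge q$ and $\mathbb E\widehat\Pi_m=\Pi_{G_m,1}$.

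**Lemma B.1** *With probability at least $1-2m^{-2}$, $D(\widehat\Pi_m,\Pi_{G_m,1})\le4\sqrt{\ell/m}$.*

PROOF: Let $S$ be a sum of independent Bernoulli variables with $\mathbb ES=\mu$. Chernoff's bound and the inequality $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$ give
$$\mathbb P\big(|\sqrt S-\sqrt\mu|\ge t\big)\le2e^{-t^2}.$$
Split $[0,\infty)$ into $m$ intervals of $\Pi_{G_m,1}$-measure $1/m$. Apply the bound with $t=2\sqrt\ell$ to the at most $m^2$ unions of consecutive cells. Every interval lies between two such unions, the inner one possibly empty, whose measures differ by at most $2/m$. With the stated probability, $D$ is therefore at most $(2\sqrt\ell+\sqrt2)/\sqrt m$. ■

PROOF OF THEOREM 2.1 (i): By the Borel–Cantelli lemma, the inequality of lemma B.1 almost surely holds for all large $m$. Hence $\Delta_m(\sigma)\to0$ for $\sigma\le1$, and $\widehat\sigma_m\ge1$ eventually.

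Now let $\sigma^2=1+\delta$ with $\delta>0$. Choose a radial Schwartz function $f\ge0$ with $f(0)=1$ and compactly supported Fourier transform. After a dilation, we may assume $(2\pi\delta)^{-d/2}\int f\le q/2$. Fourier division gives $f=g*\phi$, where $g(x)=\gamma(\|x\|)$ is a Schwartz function. For every $G$,
$$\frac q2\le\int f\,d(G_m-G*\phi_\delta)=\int\gamma\,d(\Pi_{G_m,1}-\Pi_{G,\sigma})\le2D(\Pi_{G_m,1},\Pi_{G,\sigma})\int_0^\infty|\gamma'|.$$
Thus, on the same almost sure event, $\liminf_m\Delta_m(\sigma)>0$ for every $\sigma>1$. Since $\Delta_m$ is non-decreasing, $\widehat\sigma_m\to1$. ■

### C Test functions for arbitrary amplitudes

We use the one-variable case of Hörmander's theorem [4, Theorem 4.4.2]. *If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\alpha|^2e^{-\varphi}<\infty$, then $\partial\psi/\partial\bar z=\alpha$ has a solution satisfying*
$$\int|\psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}.$$

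In this appendix and the next, $\tau=1/\ell$, so that $h=\ell^{-3/2}/3$. Put
$$\omega(t)=\max\big\{pe^{-(\rho-t)_+^2/2},\ qe^{-t^2/2}\big\}.$$

**Lemma C.1** *Suppose that $\rho^2\le2a$. There exist a radial function $f_0\ge0$ on $\mathbb R^d$ and a constant $K_1=K_1(d)$ such that, with $f_1(x)=\|x\|^2f_0(x)$:*

**(a)** *$|\log f_0(0)-\Psi|\le2$, and $\frac12\le f_0(x)/f_0(0)\le2$ for $\|x\|\le2\ell^{-K_1}$;*

**(b)** *$f_1(x)\lesssim1$ for $\|x\|\ge\rho$;*

**(c)** *for $j=0,1$, we have $f_j=g_j*\phi$, where $g_j(x)=\gamma_j(\|x\|)$ and*
$$|\gamma_j(t)|+|\gamma_j'(t)|\lesssim p\sqrt{m/\omega(t)}\;e^{-ht^2/64}.$$

PROOF: *Step 1: an entire function of one variable.* Choose $u\in\mathcal U(\rho,a,b)$ with $u(0)\ge\Psi-1$, and let $u^*,\widetilde u$ be as in lemma A.1. Put
$$v(z)=\max_{|w|\le h}u(z+w),\qquad\theta=\frac{1-h}{1+\tau^2}.$$
Then $v$ is subharmonic, $v\ge u(0)$ on $|z|\le h$, and $|\theta u(0)-\Psi|\le2$.

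Let $\chi$ be a smooth cutoff, equal to $1$ on $|z|\le h/2$, supported in $|z|\le h$, and with gradient $O(1/h)$. Apply Hörmander's theorem with $\alpha=\partial\chi/\partial\bar z$ and $\varphi=\theta v+2\log|z|$. The right-hand side is at most $Ch^{-2}e^{-\theta u(0)}$. The solution $\psi$ is holomorphic near $0$. Since $|z|^{-2}$ is not integrable there, $\psi(0)=0$.

Therefore $T=e^{\theta u(0)/2}(\chi-\psi)$ is entire, $T(0)^2=e^{\theta u(0)}$, and
$$\int|T|^2e^{-\theta v}(1+|z|^2)^{-3}\le Ch^{-2}.$$
On the disc of radius $h$ about $z$, we have $v\le u^*(z)$. The mean value inequality on this disc gives
$$|T(z)|^2\lesssim(1+|z|)^6e^{\theta u^*(z)}\lesssim(1+|z|)^6e^{(1-h)\widetilde u(z)}.\tag{5}$$

*Step 2: passage to $d$ variables.* The function
$$F(z)=\tfrac12\big(T(z)\overline{T(\bar z)}+T(-z)\overline{T(-\bar z)}\big)$$
is even, entire and non-negative on $\mathbb R$. Hence
$$f_0(w)=F(\sqrt{w\cdot w})\,e^{-h\,w\cdot w/4},\qquad f_1(w)=(w\cdot w)f_0(w)$$
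are entire on $\mathbb C^d$. They are radial and non-negative on $\mathbb R^d$, and $f_0(0)=e^{\theta u(0)}$.

Lemma A.1 applied to $\widetilde u$ gives $\widetilde u\le\Psi+3$ on $|z|\le2h$. By (5), $|F|\lesssim F(0)$ on that disc. Cauchy's estimate gives $|F'|\lesssim F(0)$ on $|z|\le h$, and (a) follows. Statement (b) follows from (5), because $\widetilde u\le0$ on $E_\rho$ and the Gaussian factor absorbs the polynomial.

Now let $w=\xi+iy$ and $z^2=w\cdot w$. Lemma A.2, applied to $w$ and $\bar w$, bounds $\widetilde u$ at the four points $\pm z,\pm\bar z$. Since $hV\ge-h\ell\ge-1$, (5) gives
$$|f_j(w)|\lesssim(1+\|w\|)^8e^{-h\|w\|^2/4}e^{(V(\|\xi\|)+\|y\|^2)/2}\lesssim e^{-h\|w\|^2/8}e^{(V(\|\xi\|)+\|y\|^2)/2}.\tag{6}$$

*Step 3: deconvolution.* Define the radial function $g_j(x)=\mathbb Ef_j(x+iZ)$. Let $Z'$ be an independent copy of $Z$. Since $V$ is bounded, (6) shows that $f_j(x+Z'+iZ)$ is integrable. The law of $Z'+iZ$ is invariant under multiplication by $e^{i\vartheta}$. Averaging over $\vartheta$ and using the mean value property, we obtain $g_j*\phi=f_j$.

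By (6) and Cauchy's theorem, the contour can be shifted. For every $\xi\in\mathbb R^d$,
$$g_j(x)=(2\pi)^{-d/2}\int_{\mathbb R^d}f_j(\xi+iy)\,e^{(\xi+iy-x)\cdot(\xi+iy-x)/2}\,dy.$$
Differentiating with $\xi$ held fixed and using (6), we get
$$|g_j(x)|+\|\nabla g_j(x)\|\lesssim(1+\|\xi-x\|)\,e^{-h\|\xi\|^2/8}\,e^{(V(\|\xi\|)+\|\xi-x\|^2)/2}.$$
Write $x=te$, with $t\ge0$ and $\|e\|=1$. We make two choices of $\xi$.

- For $\xi=x/2$, the last factor is at most $e^{b/2+t^2/4}$.
- For $\xi=\big(t+\frac12(\rho-t)_+\big)e$, it is at most $e^{a/2+(\rho-t)_+^2/4}$.

The smaller of these two bounds is $p\sqrt{m/\omega(t)}$. In both cases $\|\xi\|\ge t/2$ and $\|\xi-x\|\le t+\sqrt{2\ell}$. This proves (c). ■

### D Combining the sample bound and the test functions

**Proposition D.1** *Let $G$ and $G'$ be probability measures on $\mathbb R^d$, with $G(\{0\})\ge q$ and $G(\{0<\|x\|<\rho\})=0$. If $\delta>0$ and*
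$$D(\Pi_{G,1},\Pi_{G',\sqrt{1+\delta}})\le12\sqrt{\ell/m},$$
*then $\min(1,\delta)\lesssim r_m(\rho,p)$.*

Nothing is assumed about $G'$. This is why the estimate needs neither $\rho$ nor $p$.

PROOF: By proposition 3.1 (b), replacing $\rho$ with $\min(\rho,\sqrt{2a})$ does not change $r_m$. We may therefore assume $\rho^2\le2a$, which implies $\omega\ge pe^{-a}=1/m$. Put
$$H=G'*\phi_\delta,\qquad\Pi=\Pi_{G,1},\qquad\Pi'=\Pi_{H,1},\qquad\kappa=G(\{0\})/q\ge1.$$

*Step 1: $G$ and $H$ nearly agree on the test functions.* Let $I_n=[nh,(n+1)h)$. For $s\ge0$, the Gaussian tail bound gives $\mathbb P(\|Z\|\ge s-h)\lesssim e^{-s^2/2}+1/m$, as is seen by separating the cases $s\le3\sqrt\ell$ and $s>3\sqrt\ell$. Hence, for every $t\in I_n$,
$$\Pi(I_n)\le\kappa q\,\mathbb P(\|Z\|\ge t-h)+p\,\mathbb P\big(\|Z\|\ge(\rho-t)_+-h\big)\lesssim\kappa\,\omega(t).$$
With $D=D(\Pi,\Pi')$, every interval $I\subset I_n$ and every $t\in I_n$ therefore satisfy
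$$|\Pi(I)-\Pi'(I)|\le D\big(2\sqrt{\Pi(I_n)}+D\big)\lesssim\sqrt{\kappa\,\omega(t)/m}.$$
Integrating by parts on each $I_n$ and using lemma C.1 (c), we get, for $j=0,1$,
$$\Big|\int f_j\,d(G-H)\Big|=\Big|\int\gamma_j\,d(\Pi-\Pi')\Big|\lesssim p\sqrt\kappa\sum_{n\ge0}e^{-h^3n^2/64}\lesssim\kappa p.$$
Moreover, $\int f_1\,dG\lesssim p$ by lemma C.1 (b), and $\int f_0\,dG\ge\kappa qf_0(0)$ because $f_0\ge0$. Thus
$$\int f_1\,dH\lesssim\kappa p,\qquad\kappa qf_0(0)\le\int f_0\,dH+\ell^C\kappa p.\tag{7}$$

*Step 2: $H$ cannot concentrate at the origin.* Let $s=\min(\sqrt{\delta/\ell},\ell^{-K_1})$, and let $B_s$ be the centred ball of radius $s$. If $\|\lambda\|\le5\sqrt{\delta\ell}$, the oscillation of $\log\phi_\delta(\cdot-\lambda)$ on $B_{2s}$ is at most $(4s\|\lambda\|+2s^2)/\delta\le22$. Otherwise,
$$\mathbb P(\lambda+\sqrt\delta Z\in B_s)\le\mathbb P(Z_1\ge4\sqrt\ell)\le m^{-8}.$$
Integrating over $\lambda\sim G'$ gives
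$$H(B_s)\le C\,H(B_{2s}\setminus B_s)+m^{-8}.$$
Outside $B_s$ we have $f_0\le s^{-2}f_1$. On $B_{2s}$, the function $f_0$ is within a factor $2$ of $f_0(0)$, and $f_0(0)\le e^2m$. Since $p\ge1/m$, it follows that
$$\int f_0\,dH\le Cs^{-2}\int f_1\,dH+p.$$
Together with (7), this yields $qe^\Psi\lesssim s^{-2}p$. Hence $\min(1,\delta)\lesssim s^2\lesssim r_m$. ■

PROOF OF THEOREM 2.1 (ii): On the event of lemma B.1, $\widehat\sigma_m\ge1$. If $1<\sigma<\widehat\sigma_m$, some $G'$ satisfies $D(\widehat\Pi_m,\Pi_{G',\sigma})\le8\sqrt{\ell/m}$. By the triangle inequality, proposition D.1 applies with $G=G_m$ and $\delta=\sigma^2-1\ge\sigma-1$. Let $\sigma$ increase to $\widehat\sigma_m$. The upper bound in (3) follows because $L\le1$ and $r_m\ge m^{-1/2}$. ■

### E Optimality of the rate

We prove theorem 2.1 (iii). Fix $\tau\in[1/\ell,1]$ and put
$$h=\frac{\tau^2\sqrt\ell}3,\qquad\rho'=\rho+h,\qquad\delta=\frac{\tau^4}{36d}\min\{1,m^{-3\tau}r_m\},\qquad A=\frac p{q\ell}.$$
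Note that $h^2/\delta\ge4d\ell$ and $A\ge1/(m\ell)$. We construct two nearly indistinguishable models with noise variances $1-\delta$ and $1$.

*Step 1: a bound on a linear functional.* Let $t_0=0$ and $t_n=\rho'+n-1$ for $n\ge1$. Let $Q_n$ be the uniform law on the centred sphere of radius $t_n$, let $\pi_n=Q_n*\phi$, and let $\|\cdot\|_n$ be the norm of $L^2(\pi_n)$.

Let $g$ be a real, radial, continuous function with compact support. For a unit vector $e$, the function $F_g(z)=(g*\phi)(ze)$ is even and entire. For real $t$,
$$F_g(z)=\mathbb E\big[g(te+Z)\exp\{(z-t)\,e\cdot Z-(z-t)^2/2\}\big].$$
The Cauchy–Schwarz inequality therefore gives
$$|F_g(z)|\le\|g\|_n\exp\{|z\pm t_n|^2/2\}.\tag{8}$$
Define
$$N(g)=\max\Big\{\sup_{t\ge\rho'}|F_g(t)|,\ e^{-b/2}\|g\|_0,\ e^{-a/2}\sup_{n\ge1}\|g\|_n\Big\}.$$

Suppose that $N(g)=1$. Every point of $E_{\rho'}$ is within $1/2$ of some $\pm t_n$, $n\ge1$, so (8) shows that $\log|F_g|-\frac18\in\mathcal U(\rho',a,b)$. By lemma A.1, $|F_g|\le2e^\Psi m^{3\tau}$ on $|z|\le2h$. Since $F_g$ is even, Schwarz's lemma gives
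$$|F_g(z)-F_g(0)|\le e^\Psi m^{3\tau}|z|^2/h^2,\qquad|z|\le2h.$$
For all $z$, (8) also gives $|F_g(z)|\le me^{|z|^2/2}$.

The Gaussian identity $\mathbb E\,\phi(x-i\sqrt\delta Z)=\phi_{1-\delta}(x)$ and rotation invariance show that $\int g\,\phi_{1-\delta}=\mathbb EF_g(i\sqrt\delta\|Z\|)$. Splitting this expectation according to whether $\sqrt\delta\|Z\|\le2h$, we obtain
$$\Big|\int g\,(\phi_{1-\delta}-\phi)\Big|\le\frac{d\delta e^\Psi m^{3\tau}}{h^2}+2m\,\mathbb E\big[e^{\delta\|Z\|^2/2};\|Z\|^2>16d\ell\big]\le\frac A4+Cm^{-3}\le A.$$
By homogeneity, the left-hand side is at most $A\,N(g)$ for every $g$.

*Step 2: duality.* The map
$$g\mapsto\big(F_g|_{[\rho',\infty)},\ e^{-b/2}g,\ e^{-a/2}g,\ e^{-a/2}g,\dots\big)$$
is an isometry, for the norm $N$, into the $c_0$-sum of $C_0([\rho',\infty))$ and the radial subspaces of $L^2(\pi_n)$, $n\ge0$. The dual of a $c_0$-sum is the $\ell^1$-sum of the duals. The Hahn–Banach and Riesz theorems thus provide a radial signed measure $\mu=\mu_+-\mu_-$ on $\{\|x\|\ge\rho'\}$ and radial functions $\zeta_n$ such that
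$$\phi_{1-\delta}-\phi=\mu*\phi+\sum_{n\ge0}\zeta_n\pi_n,\qquad|\mu|(\mathbb R^d)+e^{b/2}\|\zeta_0\|_0+e^{a/2}\sum_{n\ge1}\|\zeta_n\|_n\le A.\tag{9}$$
The first identity holds almost everywhere, because both sides are radial, integrable, and have the same integral against every $g$.

*Step 3: two densities.* Let $Q=\sum_{n\ge1}w_nQ_n$ be the probability measure with weights $w_n$ proportional to $\|\zeta_n\|_n$; take $Q=Q_1$ if these norms all vanish. By the Cauchy–Schwarz inequality,
$$\int\frac{\big(\sum_{n\ge1}\zeta_n\pi_n\big)^2}{Q*\phi}\le\sum_{n:\,w_n>0}\frac{\|\zeta_n\|_n^2}{w_n}\le A^2e^{-a}.$$
Set
$$\psi_1=q\phi_{1-\delta}+\big(q\mu_-+\tfrac p2Q\big)*\phi,\qquad\psi_2=q\phi+\big(q\mu_++\tfrac p2Q\big)*\phi.$$
By (9), $\psi_1-\psi_2=q\sum_{n\ge0}\zeta_n\pi_n$. Therefore
$$\int(\sqrt{\psi_1}-\sqrt{\psi_2})^2\le\int\frac{(\psi_1-\psi_2)^2}{\psi_2}\le2qA^2e^{-b}+\frac{4q^2}pA^2e^{-a}=\frac6{m\ell^2}.$$
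Both functions have integral at least $1/2$. After normalizing them to probability densities, the squared $L^2$ distance between their square roots is at most $48/(m\ell^2)$. The total variation distance between their $m$-fold products is then at most $7/\ell$.

*Step 4: two admissible models.* In each $\psi_i$, the first term has mass $q$ and the second has mass at most $qA+p/2\le p$. After normalization, the second term thus has weight at most $p$.

The normalized $\psi_2$ is a model with noise variance $1$ and signals of norm at least $\rho'$. The normalized $\psi_1$ is a model with noise variance $1-\delta$ and signals $Y+\sqrt\delta Z'$, where $\|Y\|\ge\rho'$ and $Z'$ is an independent standard Gaussian vector. Replace $Z'$ with $0$ when $\sqrt\delta\|Z'\|>h$. This event has probability at most $\mathbb P(\|Z\|^2>4d\ell)\le2dm^{-2}$, and afterwards the signals have norm at least $\rho\ge\rho\sqrt{1-\delta}$. In both models, the signals can also be made bounded by modifying them on an event of probability at most $m^{-2}$.

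The two resulting models satisfy (Ass. 1–4), and their $m$-fold products are at total variation distance at most $1/2$. For every $s$, we have $L(s,1)+L(s,\sqrt{1-\delta})\ge\delta/2$. The two risks of any estimate therefore add up to at least $\delta/4$. Hence $R_m\ge\delta/8$, which is (iii). ■

### F Proof of proposition 3.1

Here $a$ and $b$ are free parameters, and $z=x+iy$. We use the function
$$s_\rho(z)=\Re\sqrt{\rho^2-z^2}\ge0.$$
It is continuous, harmonic off $E_\rho$ and zero on $E_\rho$, hence subharmonic. From $2s_\rho^2=|\rho^2-z^2|+\rho^2-x^2+y^2$, we get $|y|\le s_\rho(z)\le\rho+|y|$.

**(a)** Continuity in $\rho$ follows from monotonicity and lemma A.1 with $\tau\to0$. The Lipschitz bound follows by subtracting constants from $u$. The scaling relation follows from the map $u\mapsto\lambda^2u(\cdot/\lambda)$.

**(b)** If $b\le0$, take $u=b/2$. If $b\le2a\le\rho^2$, take $u=\frac12(b-x^2+y^2)$. This function is harmonic and non-positive on $E_\rho$. It lies below $W_\rho$ because $x^2+(\rho-|x|)_+^2\ge\rho^2/2\ge b-a$.

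**(c), upper bounds.** Let $u\in\mathcal U(\rho,a,b)$ and $M=\sqrt{a+\rho^2}$. On the lines $|y|=M$, we have $u\le M^2\le Ms_\rho$. On $E_\rho$, we have $u\le0=Ms_\rho$. The Phragmén–Lindelöf principle in the slit strip $\{|y|<M\}\setminus E_\rho$ gives $u(0)\le M\rho$.

For the third bound, we may assume $\rho<\sqrt b$, since otherwise it follows from $\Psi\le b/2$. The function $\zeta\mapsto\max_\pm u(\pm\sqrt{b\zeta})$ is subharmonic, at most $b$ on the unit disc, and non-positive on $[\rho^2/b,1)$. Compose it with the real automorphism of the disc that moves $\rho^2/b$ to $0$, and apply (4). This gives $u(0)\le\frac4\pi\rho\sqrt b$.

**(c), lower bound.** By (a) and monotonicity, it suffices to prove that
$$\Psi(c,1,1)\ge J(c):=\int_0^c\sqrt{1-\pi^2r^2/4}\,dr,\qquad0<c<2/\pi.$$
We multiply together windows of the classical Kaiser type with decreasing bandwidths:
$$P_n(t)=\prod_{j=1}^n\cosh\Big(nc\sqrt{1-t^2-(\pi cj/2n)^2}\Big),\qquad F_n(z)=\frac1\pi\int_{-1}^1P_n(t)\frac{\sin^2t}{t^2}\,e^{in^2tz}\,dt.$$
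The function $P_n$ is entire of exponential type at most $n^2c$. For real $t$, comparing a Riemann sum with its integral gives
$$\log|P_n(t)|\le n^2\int_0^\infty\sqrt{(1-t^2-\pi^2r^2/4)_+}\,dr=\frac{n^2}2(1-t^2)_+.\tag{10}$$
Since $\int_{\mathbb R}t^{-2}\sin^2t\,dt=\pi$, it follows that $|F_n(z)|\le e^{n^2(1+y^2)/2}$.

For $z\in E_{c+2/n^2}$, the integral defining $F_n$ vanishes when extended to the whole line, by the Paley–Wiener theorem. As $|P_n(t)|\le1$ for $|t|\ge1$, we get $|F_n|\le1$ on that set. Thus
$$n^{-2}\log|F_n|\in\mathcal U(c+2/n^2,1,1).$$

It remains to bound $F_n(0)$ from below. For $t^2\le1-\pi^2c^2/4$, we have $P_n(t)>0$. For $|t|\le1/n$, we have $P_n(t)\ge2^{-n}e^{n^2(J(c)-o(1))}$. For $t^2>1-\pi^2c^2/4$, (10) gives $|P_n(t)|\le e^{n^2\pi^2c^2/8}$. This last contribution is negligible, because
$$\frac{\pi^2c^2}8=\int_0^c\frac\pi2\sqrt{c^2-r^2}\,dr<J(c).$$
Hence $n^{-2}\log F_n(0)\ge J(c)-o(1)$, and continuity in $\rho$ concludes.

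**(d)** Let $\lambda=\rho/\rho'<1$. For $u\in\mathcal U(\rho,a,b)$, put $u_1(z)=u(\lambda z)$. Then $u_1\le0$ on $E_{\rho'}$, and
$$W_{\rho'}(z)-u_1(z)\ge\tfrac12(1-\lambda^2)\operatorname{dist}\big(z,E_{\rho'}\cup\{0\}\big)^2.$$
To obtain a positive margin near $E_{\rho'}\cup\{0\}$ as well, apply lemma A.1 with $\ell=\max(a,b)$ and small $\tau$.

- Within $2h$ of $E_{\rho'}$, we have $u_1\le2\tau\ell$, whereas $W_{\rho'}\ge\min(a,b)/2$.
- Within $2h$ of $0$, we have $u_1\le\Psi(\rho,a,b)+3\tau\ell$, whereas $W_{\rho'}(0)>\Psi(\rho,a,b)$. The last inequality holds because $\Psi(\rho,a,b)<b/2$ and $\Psi(\rho,a,b)\le(a+\rho^2)/2$.

For $\tau$ small enough, there is therefore an $\eta>0$, independent of $u$, such that $W_{\rho'}-u_1\ge\eta(\rho'+|y|)$ on $\mathbb C$. Then $u_1+\eta s_{\rho'}\in\mathcal U(\rho',a,b)$, and so $\Psi(\rho',a,b)\ge\Psi(\rho,a,b)+\eta\rho'$. ■
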